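\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\toP}{\overset{P}{\to}}
\newcommand{\tod}{\overset{d}{\to}}

\title{A Short Proof of the Central Limit Theorem\\
for the Extra-Gradient Estimator of a Saddle Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the Central Limit Theorem (CLT) of Roy and Ma for the
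averaged Stochastic Extra-Gradient (SEG) method. It covers martingale-difference
noise and, for the truncated method, state-dependent Markov noise. Finiteness of
the number of truncations, almost sure convergence and a mean-square rate all come
from one scalar inequality. One telescoping sum then turns the averaged error into
a martingale. Only textbook facts about martingales and about a single homogeneous
Markov chain are quoted. The proof needs weaker step-size conditions than the
original one. We also correct a missing transpose in the limiting covariance, and
spell out two hypotheses that the original proof uses and that cannot be dropped.
\end{abstract}

\section{Introduction}

To draw inferences from the output of a stochastic algorithm, one needs its limit
law. For averaged stochastic gradient descent this law is Gaussian, with the best
covariance that any matrix gain could give \citep{ruppert,pj}. \citet{royma}
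extended this result to the saddle point $z^*=(\theta^*,\mu^*)$ of
\begin{equation}\label{eq:spp}
\min_{\theta}\max_{\mu} f(\theta,\mu),\qquad f(\theta,\mu)=\E[F(\theta,\mu,w)],
\end{equation}
where $f$ is convex-concave, and strongly so near $z^*$. Their estimator averages
a stochastic version of the extra-gradient method of \citet{korpelevich}. Their
main theorem lets the data be a Markov chain whose kernel depends on the current
iterate.

The known route to such a theorem has several stages. Stability comes from the
theory of \citet{amp}, which combines a deterministic stability theorem with
maximal bounds for weighted sums of the noise. Convergence and a rate are proved
next. The recursion is then compared with a linear one, which has its own analysis.
This leads us to ask:
\begin{quote}
Can one estimate do the work of these stages, in both noise settings, so that the
CLT is proved from its hypotheses in a few pages?
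\end{quote}
We show that it can.

\medskip\noindent\textbf{Novelties}
Let $H$ be the descent-ascent field of $f$. Monotonicity carries the local bound
$(z-z^*)^\top H(z)\gtrsim|z-z^*|^2$ along rays to every bounded set. There is thus
no need to separate a global phase from a local one. We take the squared error,
corrected for the Markov bias, and set it to zero once the algorithm restarts or
leaves a compact set. The resulting variable $Y_k$ satisfies
\begin{equation}\label{eq:key}
\E[Y_k\mid\cF_{k-1}]\le(1-m\eta_k)Y_{k-1}+\Delta_k,
\qquad \Delta_k\ge0,\quad \E\Delta_k\le C\eta_k^2 ,
\end{equation}
where $\eta_k$ is the step size. The maximal inequality for supermartingales now
gives stability, their convergence theorem gives consistency, and taking
expectations gives the rate. The remainder of the recursion enters only through its
first moment, so the extrapolation step needs no separate treatment.

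The Markov chain input is also reduced. Regularity of the Poisson solution follows
by inverting one operator, so we need no ergodicity bound that is uniform in the
parameter. The limiting variance is identified through a Poisson equation at the
single point $z^*$.

Our \textbf{main contributions} are the following.
\begin{enumerate}
\item Under martingale-difference noise, we reprove almost sure convergence and the
CLT with optimal covariance, with no smallness condition on the step-size constant
(Section~\ref{sec:md}).
\item Under state-dependent Markov noise, we deduce from the same proposition that
truncations stop, that the iterates converge, and that the CLT holds. Every
step-size exponent in $(1/2,1)$ is allowed (Section~\ref{sec:markov}).
\end{enumerate}
Assumptions and theorems carry the same numbers as in \citet{royma}.
Remarks~\ref{rem:md}--\ref{rem:implicit} compare the statements.

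\section{Related Work}

\textbf{Averaging under Markov noise}
The closest works besides \citet{royma} are \citet{liang} and \citet{fort}. Both
prove a CLT for averaged truncated stochastic approximation with a controlled
chain. Liang takes stability from \citet{amp} and uses nonincreasing steps. Fort
assumes that truncations stop, splits the error into a linear process and a
remainder, and uses a second parameter-dependent Poisson equation for the variance.
These papers allow non-monotone fields with several zeros, which we do not.
\citet{borkar} obtain stability, moment bounds and a CLT under the stronger
Donsker--Varadhan drift condition. \citet{llz} prove a functional CLT for a fixed
kernel, with path stability as a hypothesis. \citet{cai} give Berry--Esseen bounds
for scalar linear recursions.

\noindent\textbf{Ideas that we borrow}
Our contribution is the shorter route; its tools are classical. Inequalities like
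\eqref{eq:key} are the subject of \citet{rs}. Expanding truncations are due to
\citet{chenzhu}. Arguing run by run, and bounding moments of the data through the
slow motion of the parameter, are ideas of \citet{amp}. The Poisson correction
comes from \citet{bmp} and the perturbed-state method \citep{ky}; our corrected
iterate is the one used by \citet{liang} and \citet{royma}. Localizing events, and
a Poisson equation for the conditional variance, appear in \citet{fort}. The
weights in our telescoping sum are a variant of those of \citet{pj}.

\noindent\textbf{Other relevant literature}
Perturbing a Markov chain through an inverse operator goes back to
\citet{schweitzer}. See \citet{glynnmeyn} and \citet{care} for the dependence of
Poisson solutions on a parameter. Our conversion of a multi-step drift condition
into a one-step condition is a standard device \citep[Chapter~16]{mt}.

\section{Motivating Example}\label{sec:example}

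A small game shows why the remainder should be measured in $L^1$. Let $\theta,\mu$
be scalars, let the samples $w=(w',w'')$ be i.i.d., and put
\[
F(\theta,\mu,w)=\tfrac12(\theta^2-\mu^2)+w'\theta\mu+w''\theta .
\]
Take $w''$ standard normal and independent of $w'$, with $\E w'=1$,
$\E|w'|^3<\infty$ and $\E|w'|^4=\infty$. All assumptions of the next section hold.
An SEG step uses its sample twice, so $z_1$ contains the term
$-\eta_1^2(w')^2z_0$, and $\E|z_1|^2=\infty$ whenever $z_0\ne0$. A global
mean-square analysis is therefore impossible.

In the notation introduced below, this game has
$Q=\left(\begin{smallmatrix}1&1\\-1&1\end{smallmatrix}\right)$ and
$\Sigma=\operatorname{diag}(1,0)$. The matrix $Q^{-1}\Sigma Q^{-1}$ printed in
\citet{royma} is then not symmetric. The limiting covariance has to be read as
$Q^{-1}\Sigma Q^{-\top}$.

\section{Assumptions and Notations}

Write $z=(\theta,\mu)\in\R^N$ and $H(z)=(\nabla_\theta f,-\nabla_\mu f)$. Its
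evaluation on a sample $w$ is $H(z,w)$, with mean $H(z)$ under the law in
\eqref{eq:spp}. The Jacobian of $H$ at $z^*$ is $Q$. The iterates start from a
fixed $z_0$, and we set $x_k=z_k-z^*$ and $\bar z_n=\frac1n\sum_{k=1}^nz_k$.
The history up to step $k$ is $\cF_k$. We abbreviate
$\E_k=\E[\,\cdot\mid\cF_k]$ and $\E[X;A]=\E[X\one_A]$. Euclidean and matrix
operator norms are written $|\cdot|$. Constants $C$ may change from line to line.

\begin{assumption}\label{as:f}
The function $f$ is twice differentiable and convex-concave. For some $m_0>0$ and
all $x$ in a neighborhood of $0$,
\[
x^\top H(z^*+x)\ge m_0|x|^2,\qquad |H(z^*+x)-Qx|\le C|x|^2 .
\]
\end{assumption}

\begin{assumption}\label{as:lip}
There are a function $V$ with values in $[1,\infty)$ and constants $L$ and
$\alpha>2$ such that
\textup{(a)} $|H(z,w)-H(z',w)|\le LV(w)|z-z'|$ for all $z,z',w$, and
\textup{(b)} $\E V(w)^\alpha$ and $\sup_k\E V(w_k)^\alpha$ are finite.
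\end{assumption}

\begin{assumption}\label{as:md}
The noise $e_k=H(z_{k-1},w_k)-H(z_{k-1})$ satisfies $\E_{k-1}e_k=0$ and
$\E_{k-1}|e_k|^2\le C(1+|x_{k-1}|^2)$.
\end{assumption}

\begin{assumption}\label{as:cov}
With $h_k=H(z^*,w_k)$, we have $\E_{k-1}h_kh_k^\top\toP\Sigma$.
\end{assumption}

\begin{assumption}\label{as:lind}
$\sup_k\E_{k-1}[|h_k|^2\one\{|h_k|>c\}]\toP0$ as $c\to\infty$.
\end{assumption}

The step sizes are positive and deterministic, need not be monotone, and satisfy
\begin{equation}\label{eq:step}
\sum_k\eta_k^2<\infty,\qquad \frac1{\eta_{k+1}}-\frac1{\eta_k}\to0 .
\end{equation}
We use three consequences:
\begin{equation}\label{eq:step2}
\frac{\eta_{k-1}}{\eta_k}=1+o(\eta_k),\qquad \frac1{\eta_n}=o(n),\qquad
\sum_{k\le n}\eta_k=o(\sqrt n).
\end{equation}
The first restates the limit in \eqref{eq:step}, the second is its Ces\`aro mean,
and the third is the Cauchy--Schwarz inequality applied to a tail of the sum.

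\begin{remark}\label{rem:md}
Condition \eqref{eq:step} holds for $\eta_k=\eta k^{-a}$ with any $\eta>0$ and
$1/2<a<1$. \citet{royma} also take $\eta$ small and bound the variance at the
extrapolated point; we need neither.

Optimality has the same meaning as in their paper, which follows
\citet{pelletier}. Let $\Lambda$ be a matrix such that all eigenvalues of
$J=\Lambda Q-I/2$ have positive real part. The asymptotic covariance associated
with the gain $\Lambda/k$ and noise covariance $\Sigma$ is the solution
$\Gamma_\Lambda$ of
\begin{equation}\label{eq:lyap}
J\Gamma_\Lambda+\Gamma_\Lambda J^\top=\Lambda\Sigma\Lambda^\top .
\end{equation}
A covariance is \emph{optimal} if it is the least of the $\Gamma_\Lambda$ in the
positive semidefinite order.
\end{remark}

\section{Martingale-difference Noise}\label{sec:md}

\begin{algorithm}[ht]
\caption{SEG}\label{alg:seg}
For $k=1,2,\dots$, receive $w_k$ and set
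\[
z_{k-1/2}=z_{k-1}-\eta_kH(z_{k-1},w_k),\qquad
z_k=z_{k-1}-\eta_kH(z_{k-1/2},w_k).
\]
\end{algorithm}

\begin{theorem}\label{th:mdas}
Under Assumptions~\ref{as:f}--\ref{as:md} and \eqref{eq:step},
Algorithm~\ref{alg:seg} satisfies $z_k\to z^*$ and $\bar z_k\to z^*$ almost surely.
\end{theorem}

\begin{theorem}\label{th:mdclt}
Under Assumptions~\ref{as:f}--\ref{as:lind} and \eqref{eq:step},
Algorithm~\ref{alg:seg} satisfies
\[
\sqrt n(\bar z_n-z^*)\tod \mathcal N(0,Q^{-1}\Sigma Q^{-\top}),
\]
and this covariance is optimal.
\end{theorem}

These theorems and those of the next section rest on one proposition. It concerns
any adapted sequences $(z_k)$ and $(e_k)$.

\begin{definition}
A \emph{window} with start $s\ge0$ and bound $B$ consists of events
$A_s\supset A_{s+1}\supset\cdots$ with $A_k\in\cF_k$, and adapted vectors $y_k$,
with the following property. Define $r_k$, for $k>s$, by
\begin{equation}\label{eq:rec}
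y_k=y_{k-1}-\eta_k\bigl(H(z_{k-1})+e_k\bigr)+r_k .
\end{equation}
Then for all $k\ge s$ we have $\E_ke_{k+1}=0$, $|x_k|\le B$ on $A_k$, and
\[
\E[|e_{k+1}|^2;A_k]\le B,\qquad
\E[|y_k-x_k|^2;A_k]\le B\eta_{k+1}^2,\qquad
\E[|r_{k+1}|;A_{k+1}]\le B\eta_{k+1}^2 .
\]
We write $A_\infty=\bigcap_kA_k$.
\end{definition}

\begin{proposition}\label{prop}
Under Assumption~\ref{as:f} and \eqref{eq:step}, every window has these properties.
\begin{enumerate}
\item[\textup{(i)}] For $R>0$, with $C$ depending only on $B$, $H$ and $(\eta_k)$,
\[
\Pb\Bigl(\bigcup_{k\ge s}A_k\cap\{|y_k|\ge R\}\Bigr)\le
R^{-2}\Bigl(\E[|y_s|^2;A_s]+C\sum_{k>s}\eta_k^2\Bigr).
\]
\item[\textup{(ii)}] $z_k\to z^*$ almost surely on $A_\infty$.
\item[\textup{(iii)}]
$\one_{A_\infty}\,n^{-1/2}\sum_{k=1}^n(x_k+Q^{-1}e_k)\toP0$.
\end{enumerate}
\end{proposition}

\noindent\textbf{Proof sketch}
Parts (i) and (ii) follow from \eqref{eq:key} with $Y_k=|y_k|^2\one_{A_k}$. Part
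(iii) follows by summing \eqref{eq:rec} with weights that make it telescope. For
Algorithm~\ref{alg:seg} we take $y_k=x_k$, and $A_k$ is the event that the iterates
have stayed in a given ball. Complete proofs are in Appendix~\ref{app:md}.

\section{State Dependent Markov Noise}\label{sec:markov}

The data are now drawn from kernels $P_z$ indexed by the current iterate. Let
$\cZ\subset\R^N$ be open, and let $\cK_q\subset\operatorname{int}\cK_{q+1}$,
$q\ge0$, be compact sets with union $\cZ$. The truncated method returns to a fixed
pair $(z_0,w_0)$ when a proposed step is too long or leaves the current set. Hats
distinguish proposed values from retained ones.

\begin{algorithm}[ht]
\caption{Truncated SEG}\label{alg:tseg}
Start from $(z_0,w_0)$ with $q=0$. For $k=1,2,\dots$:
\begin{enumerate}
\item Given $\cF_{k-1}$, draw $\hat w_k\sim P_{z_{k-1}}(w_{k-1},\cdot)$.
\item Set $z_{k-1/2}=z_{k-1}-\eta_kH(z_{k-1},\hat w_k)$ and
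$\hat z_k=z_{k-1}-\eta_kH(z_{k-1/2},\hat w_k)$.
\item If $|\hat z_k-z_{k-1}|<d_k$ and $\hat z_k\in\cK_q$, set
$(z_k,w_k)=(\hat z_k,\hat w_k)$. Otherwise truncate: set $(z_k,w_k)=(z_0,w_0)$ and
increase $q$ by one.
\end{enumerate}
\end{algorithm}

For $W\ge1$, let $L_W$ be the Banach space of measurable functions with norm
$\|g\|_W=\sup_w|g(w)|/W(w)$. Vector and matrix functions are treated entrywise.

\begin{assumption}\label{as:markov}
Each $P_z$ is irreducible and aperiodic. Assumption~\ref{as:lip}\textup{(a)} holds,
and with the same $V$ and some $\alpha>2$ the following hold on each compact
$K\subset\cZ$.
\begin{enumerate}
\item There are $l\ge1$, $\lambda\in(0,1)$, $b,\kappa,\delta_0>0$, a set
$\mathcal C$ and a probability measure $\nu$ such that, for all $z\in K$,
\[
P_z^lV^\alpha\le\lambda V^\alpha+b\one_{\mathcal C},\qquad
P_zV^\alpha\le\kappa V^\alpha,\qquad
P_z^l(w,\cdot)\ge\delta_0\nu\quad(w\in\mathcal C).
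\]
\item $\sup_{z\in K}\|H(z,\cdot)\|_V<\infty$.
\item The map $z\mapsto P_z$ is Lipschitz on $K$ in the operator norms of $L_V$ and
of $L_{V^\alpha}$.
\end{enumerate}
\end{assumption}

Each $P_z$ then has a unique invariant law $\pi_z$. In this section the mean field
is $H(z)=\int H(z,w)\,\pi_z(dw)$, as in the Poisson equation of \citet{royma}, and
Assumption~\ref{as:f} refers to this field.

\begin{assumption}\label{as:trunc}
The steps satisfy \eqref{eq:step}. The thresholds $d_k>0$ satisfy $d_k\to0$ and
$\sum_k(\eta_k/d_k)^\alpha<\infty$. The set $\cZ$ contains the closed ball with
center $z^*$ and radius $|x_0|$, as it does when $\cZ=\R^N$.
\end{assumption}

\begin{remark}[Comments on the step sizes]
The conditions of \citet{royma} imply ours. Their condition
$(\eta_{k+1}-\eta_k)/\eta_k=o(\eta_{k+1})$ is the limit in \eqref{eq:step}. Their
condition $\sum_k(\eta_kd_k+(\eta_k/d_k)^\alpha)<\infty$ gives $\eta_k=o(d_k)$ and
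hence $\sum\eta_k^2<\infty$. Their bound $d_k\le C\eta_k^{(1+\varepsilon)/2}$ then
gives $d_k\to0$. We have shifted the index of $d_k$ by one, which is harmless by
\eqref{eq:step2}. For $\eta_k=k^{-a}$ and $d_k=k^{-c}$, their full list of
conditions forces $a>1/2+1/\alpha$. Ours allow any $a\in(1/2,1)$, with
$0<c<a-1/\alpha$.
\end{remark}

\begin{remark}[Two implicit hypotheses]\label{rem:implicit}
The Markov theorems of \citet{royma} do not list the Lipschitz condition or the
ball condition, but their proofs use both. The first is invoked by name. The second
is the compactness in $\cZ$ of a Lyapunov level set containing the restart point,
which is required by the result they quote from \citet{amp}.

Neither can be dropped. For the first, let $H(z)=z$, let the data be i.i.d.\
uniform signs, and put $H(z,w)=(1+wc(z))z$, where $c(z)$ equals $-1$, $2$, $1$
inside, on and outside the unit sphere. If $|z_0|=1$ and $\eta_k<2/3$, then
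$H(z_{k-1/2},\hat w_k)=0$ for both signs, so $z_k=z_0$ forever. For the second, let
$\cZ$ consist of two balls, around $z_0$ and $z^*$, more than $\sup_kd_k$ apart.
No accepted step leaves the first ball.
\end{remark}

\begin{theorem}\label{th:trunc}
Under Assumptions~\ref{as:f}, \ref{as:markov} and \ref{as:trunc}, there are $C$ and
$\tau<1$ such that Algorithm~\ref{alg:tseg} truncates at least $q$ times with
probability at most $C\tau^q$. In particular, it truncates finitely often almost
surely.
\end{theorem}

\begin{theorem}\label{th:mas}
Under the same assumptions, $z_k\to z^*$ and $\bar z_k\to z^*$ almost surely.
\end{theorem}

\begin{theorem}\label{th:mclt}
Under the same assumptions,
\[
\sqrt n(\bar z_n-z^*)\tod \mathcal N(0,Q^{-1}\Sigma_\pi Q^{-\top}),\qquad
\Sigma_\pi=\lim_{n\to\infty}\frac1n
\operatorname{Cov}\Bigl(\sum_{k=1}^nH(z^*,w_k^*)\Bigr),
\]
where $(w_k^*)$ is the stationary chain with kernel $P_{z^*}$. This covariance is
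optimal for the noise covariance $\Sigma_\pi$.
\end{theorem}

\citet{royma} write $\Sigma_\pi$ informally as $\lim_ke_ke_k^\top$, where $e_k$ is
the martingale part of the noise. The precise statement is
\eqref{eq:bracket} below.

\medskip\noindent\textbf{Proof sketch}
Each run between two truncations is a window, after $x_k$ is corrected by a
solution of the Poisson equation. By Proposition~\ref{prop}(i), a late run lasts
forever with probability bounded away from zero. Hence some run does, and parts
(ii) and (iii) apply to it. Complete proofs are in Appendix~\ref{app:markov}.

\section{Conclusion and Discussion}

Both CLTs, together with the stability and convergence statements, follow from
Proposition~\ref{prop}. The extrapolation step enters only as a remainder of order
$\eta_k^2$ in $L^1$. The same proof therefore applies to stochastic gradient
descent-ascent, truncated in the Markov case, where that remainder is absent.
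Convex-concavity enters only through monotonicity of $H$. The argument gives no
rate of convergence to the normal law.

\appendix

\section{Proofs for Section~\ref{sec:md}}\label{app:md}

We use the maximal inequality and the convergence theorem for nonnegative
supermartingales, and the following two facts.

\medskip\noindent\textbf{Martingale CLT}
\citep[Corollary~3.1, with the Cram\'er--Wold device]{hh}.
Suppose that $\E_{k-1}e_k=0$ and that, for a constant matrix $\Sigma$ and every
$\varepsilon>0$,
\begin{equation}\label{eq:mclt}
\frac1n\sum_{k\le n}\E_{k-1}e_ke_k^\top\toP\Sigma,\qquad
\frac1n\sum_{k\le n}\E_{k-1}\bigl[|e_k|^2\one\{|e_k|>\varepsilon\sqrt n\}\bigr]\toP0 .
\end{equation}
Then $n^{-1/2}\sum_{k\le n}e_k\tod\mathcal N(0,\Sigma)$. Unconditional second
moments are not needed: multiplying $e_k$ by $\one\{\E_{k-1}|e_k|^2\le n^2\}$
changes none of the first $n$ terms, with probability tending to one.

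\medskip\noindent\textbf{Ces\`aro means.}
If $\xi_k\to0$ almost surely and $\sup_k\E|X_k|<\infty$, then
\begin{equation}\label{eq:ces}
\frac1n\sum_{k\le n}\xi_kX_k\toP0 .
\end{equation}
Indeed, the terms with $k>j$ contribute at most $\sup_{k>j}|\xi_k|$ times
$\frac1n\sum_{k\le n}|X_k|$, which is bounded in probability.

\subsection{Proof of Proposition~\ref{prop}}

\textbf{The mean field on a ball.}
Since $f$ is convex-concave, $H$ is monotone. Choose $t\in(0,1)$ so that the ball
of radius $tB$ lies in the neighborhood of Assumption~\ref{as:f}, and put $m=m_0t$.
For $|x|\le B$,
\begin{equation}\label{eq:geom}
x^\top H(z^*+x)\ge x^\top H(z^*+tx)\ge m|x|^2,\qquad |H(z^*+x)-Qx|\le C|x|^2 .
\end{equation}
The last bound extends to the whole ball because $H$ is bounded there. Letting
$x\to0$ along a ray gives $x^\top Qx\ge m|x|^2$. So $Q$ is invertible and
$|I-\eta_kQ|\le1-m\eta_k+C\eta_k^2$.

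\medskip\noindent\textbf{The inequality \eqref{eq:key}.}
Put $Y_k=|y_k|^2\one_{A_k}$, $\zeta_k=|y_k-x_k|$ and $a_k=y_k-r_k$. The identity
$|y|^2+|a-x|^2=|a|^2+|y-x|^2+2x^\top(y-a)$ gives
\[
|y_k|^2\le|a_k|^2+\zeta_k^2+2B|r_k|\qquad\text{on }A_k .
\]
On the larger event $A_{k-1}$ we have $|H(z_{k-1})|\le C$, so \eqref{eq:rec} and
\eqref{eq:geom} give
\begin{align*}
\E_{k-1}|a_k|^2&\le|y_{k-1}|^2-2\eta_k\,y_{k-1}^\top H(z_{k-1})
 +\eta_k^2\bigl(C+\E_{k-1}|e_k|^2\bigr),\\
2y_{k-1}^\top H(z_{k-1})&\ge2m|x_{k-1}|^2-C\zeta_{k-1}
 \ge m|y_{k-1}|^2-C(\zeta_{k-1}+\zeta_{k-1}^2).
\end{align*}
Together these yield \eqref{eq:key} for $k>s$, with
\[
\Delta_k=C\,\E_{k-1}\Bigl[\one_{A_k}(\zeta_k^2+|r_k|)
+\one_{A_{k-1}}\bigl(\eta_k\zeta_{k-1}+\eta_k\zeta_{k-1}^2
+\eta_k^2+\eta_k^2|e_k|^2\bigr)\Bigr].
\]
By the definition of a window, $\E\Delta_k\le C\eta_k^2$, where $C$ depends only on
$B$, $H$ and $(\eta_k)$.

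\medskip\noindent\textbf{The rate, and parts (i) and (ii).}
Put $\gamma_k=m\eta_k/2$ and $U_k=\E Y_k/\eta_k<\infty$. For large $k$,
\eqref{eq:key} and \eqref{eq:step2} give
$U_k\le(1-\gamma_k)U_{k-1}+C\gamma_k\le\max(U_{k-1},C)$. Hence
\begin{equation}\label{eq:rate}
\E\bigl[|y_k|^2+|x_k|^2;A_k\bigr]=O(\eta_k).
\end{equation}
By \eqref{eq:key} again, $S_k=Y_k+\E_k\sum_{j>k}\Delta_j$ is a nonnegative
supermartingale. Its maximal inequality gives (i). It converges almost surely and
$\E S_k\to0$, so its limit is zero. Also $\sum_k\zeta_k^2\one_{A_k}$ has finite
mean. Thus $y_k\to0$ and $\zeta_k\to0$ almost surely on $A_\infty$, which is (ii).

\medskip\noindent\textbf{Part (iii).}
Rewrite \eqref{eq:rec} as
\[
y_k=(I-\eta_kQ)y_{k-1}-\eta_k(e_k+\rho_k),\qquad
\rho_k=H(z_{k-1})-Qy_{k-1}-r_k/\eta_k .
\]
On $A_k$ we have $|\rho_k|\le C|x_{k-1}|^2+C\zeta_{k-1}+|r_k|/\eta_k$, so
$\E[|\rho_k|;A_k]=O(\eta_k)$ by \eqref{eq:rate}. Increasing $s$ does not change
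$A_\infty$. We may therefore assume that $s\ge1$ and that
$\frac{\eta_{k-1}}{\eta_k}|I-\eta_kQ|\le1-\gamma_k$ for all $k>s$.

Fix $n>s$. Define deterministic matrices backwards by $M_n=Q^{-1}$ and
$M_{k-1}/\eta_{k-1}=I+M_k(I-\eta_kQ)/\eta_k$. They are chosen so that
\begin{equation}\label{eq:tele}
y_{k-1}=\frac{M_{k-1}y_{k-1}}{\eta_{k-1}}-\frac{M_ky_k}{\eta_k}-M_k(e_k+\rho_k),
\qquad s<k\le n.
\end{equation}
The differences $D_k=M_k-Q^{-1}$ satisfy $D_n=0$ and
\[
D_{k-1}=\frac{\eta_{k-1}}{\eta_k}D_k(I-\eta_kQ)
+\Bigl(\frac{\eta_{k-1}}{\eta_k}-1\Bigr)Q^{-1}.
\]
By \eqref{eq:step2}, the last term has norm $\gamma_k\epsilon_k$, where
$\epsilon_k\to0$ does not depend on $n$. Thus
$|D_{k-1}|\le\max(|D_k|,\epsilon_k)$, and so $|D_k|\le\sup_{j>k}\epsilon_j$.
Summing \eqref{eq:tele} over $s<k\le n$ gives
\[
\sum_k(y_{k-1}+Q^{-1}e_k)
=\frac{M_sy_s}{\eta_s}-\frac{Q^{-1}y_n}{\eta_n}-\sum_kD_ke_k-\sum_kM_k\rho_k .
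\]
On $A_\infty$, the four terms on the right have $L^1$ norms
\[
O(1),\qquad O(\eta_n^{-1/2}),\qquad
O\Bigl(\bigl(\textstyle\sum_k|D_k|^2\bigr)^{1/2}\Bigr),\qquad
O\Bigl(\sum_k\eta_k\Bigr).
\]
For the third, replace $e_k$ by $e_k\one_{A_{k-1}}$ and use orthogonality of
martingale differences. All four are $o(\sqrt n)$, by \eqref{eq:step2} and the
bound on $D_k$. Replacing $\sum_ky_{k-1}$ by $\sum_kx_k$ costs at most
$2B+\sum_k\zeta_{k-1}$ on $A_\infty$, which is again $o(\sqrt n)$ in $L^1$. The
terms with $k\le s$ do not depend on $n$. This proves (iii).\qed

\subsection{Proof of Theorem~\ref{th:mdas}}

Take $y_k=x_k$, so that $r_k=z_k-z_{k-1/2}$. Let $\phi(z)=(1+|z-z^*|^2)^{1/2}$ and
$\chi_k=(\E_{k-1}V(w_k)^2)^{1/2}\ge1$. By Assumption~\ref{as:lip},
$\sup_k\E\chi_k<\infty$, the mean field $H$ is Lipschitz, and
$|r_k|\le L\eta_k^2V(w_k)|H(z_{k-1},w_k)|$. Assumption~\ref{as:md} then gives
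$\E_{k-1}|H(z_{k-1},w_k)|^2\le C\phi(z_{k-1})^2$. Using
$x_{k-1}^\top H(z_{k-1})\ge0$ and the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:half}
\E_{k-1}\phi(z_{k-1/2})^2\le(1+C\eta_k^2)\phi(z_{k-1})^2,\qquad
\E_{k-1}|r_k|\le C\eta_k^2\chi_k\phi(z_{k-1}).
\end{equation}
Since $\phi$ is $1$-Lipschitz, Jensen's inequality gives
$\E_{k-1}\phi(z_k)\le(1+C\eta_k^2\chi_k)\phi(z_{k-1})$. So
$\phi(z_k)/\prod_{i\le k}(1+C\eta_i^2\chi_i)$ is a nonnegative supermartingale. The
product converges almost surely because $\sum_i\eta_i^2\chi_i$ has finite mean.
Hence $\sup_k|x_k|<\infty$ almost surely.

For each integer $j$, the events $A_k=\{\max_{i\le k}|x_i|\le j\}$ form a window,
by Assumption~\ref{as:md} and \eqref{eq:half}. As $j$ varies, the events $A_\infty$
cover almost all of the sample space. Proposition~\ref{prop}(ii) gives
$z_k\to z^*$, and hence $\bar z_k\to z^*$.\qed

\subsection{Proof of Theorem~\ref{th:mdclt}}\label{app:mdclt}

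Convergence in probability on each event of a countable cover implies convergence
in probability. So Proposition~\ref{prop}(iii) gives
\begin{equation}\label{eq:linear}
\sqrt n(\bar z_n-z^*)+Q^{-1}\frac1{\sqrt n}\sum_{k\le n}e_k\toP0 ,
\end{equation}
and it remains to check \eqref{eq:mclt}. We have
$|e_k-h_k|\le C|x_{k-1}|V(w_k)$. Therefore
$\frac1n\sum_{k\le n}\E_{k-1}|e_k-h_k|^2\toP0$ by \eqref{eq:ces}.

Assumption~\ref{as:lind} shows that $X=\sup_k\E_{k-1}|h_k|^2$ is almost surely
finite. Assumption~\ref{as:cov} and bounded convergence on each event $\{X\le j\}$
then give $\frac1n\sum_{k\le n}\E_{k-1}h_kh_k^\top\toP\Sigma$. By the
Cauchy--Schwarz inequality, the same limit holds with $e_k$ in place of $h_k$. The
second condition in \eqref{eq:mclt} follows from Assumption~\ref{as:lind} and
\[
|e|^2\one\{|e|>2c\}\le4|h|^2\one\{|h|>c\}+4|e-h|^2 .
\]

\noindent\textbf{Optimality of the covariance.}
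Let $\Gamma=Q^{-1}\Sigma Q^{-\top}$, so that
$\Lambda\Sigma\Lambda^\top=(J+I/2)\Gamma(J+I/2)^\top$. Subtracting
$J\Gamma+\Gamma J^\top$ from both sides of \eqref{eq:lyap} and solving gives
\[
\Gamma_\Lambda-\Gamma=\int_0^\infty
e^{-tJ}(J-I/2)\,\Gamma\,(J-I/2)^\top e^{-tJ^\top}dt\succeq0 ,
\]
with equality at $\Lambda=Q^{-1}$.\qed

\section{Proofs for Section~\ref{sec:markov}}\label{app:markov}

We quote two more textbook results.

\medskip\noindent\textbf{Martingale law of large numbers}
\citep[Theorem~2.18]{hh}. If martingale differences are bounded in $L^p$ for some
$p>1$, their averages tend to zero almost surely.

\medskip\noindent\textbf{Geometric ergodicity}
\citep[Theorems~15.0.1 and~16.0.1]{mt}. Let $P$ be irreducible and aperiodic, with
$PW\le\lambda W+b\one_{\mathcal C}$ for a finite function $W\ge1$, a small set
$\mathcal C$ and $\lambda<1$. Then $P$ has a unique invariant law $\pi$, we have
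$\pi W<\infty$, and $P^n\to\pi$ geometrically fast in the operator norm of $L_W$.

\medskip
Fix $z\in\cZ$ and $p\in\{1,2\}$. By Jensen's inequality, the first two bounds in
Assumption~\ref{as:markov}(1) hold for $V^p$, with their constants raised to the
power $p/\alpha$. The kernel $P_z^l$ is irreducible and aperiodic
\citep[Proposition~5.4.5]{mt}, so the result above applies to it with $W=V^p$.
As $P_z$ is bounded on $L_{V^p}$, the same conclusion holds for $P_z$. Hence, for
$G\in L_{V^p}$, the series $g=\sum_{n\ge0}(P_z^nG-\pi_zG)$ converges in $L_{V^p}$
and solves
\begin{equation}\label{eq:pois}
g-P_zg=G-\pi_zG .
\end{equation}

\subsection{Every run is a window}

\begin{lemma}\label{lem:pois}
There are functions $u_z$, $z\in\cZ$, such that, with $v_z=P_zu_z$,
\[
H(z,\cdot)=H(z)+u_z-v_z .
\]
The maps $z\mapsto u_z$ and $z\mapsto v_z$ into $L_V$ are bounded and Lipschitz on
compact sets.
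\end{lemma}

\begin{proof}
Define a bounded operator on $L_V$ by $T_zg=g-P_zg+g(w_0)$, and note that
$\pi_zT_zg=g(w_0)$. It is onto: shift the solution of \eqref{eq:pois} by a constant
so that $g(w_0)=\pi_zG$. It is injective: if $T_zg=0$, then $g(w_0)=0$, so
$g=P_z^ng\to\pi_zg$ is constant and hence zero. Thus $T_z$ has a bounded inverse.

Put $u_z=T_z^{-1}H(z,\cdot)$. Integrating against $\pi_z$ gives $u_z(w_0)=H(z)$,
and the equation follows. The maps $z\mapsto P_z$, $z\mapsto T_z$ and
$z\mapsto H(z,\cdot)$ are locally Lipschitz, and so is operator inversion. Hence
$u_z$ and $v_z$ are locally Lipschitz in $z$, and so Lipschitz on compact sets.
\end{proof}

For the rest of the paper, put
\[
e_k=u_{z_{k-1}}(\hat w_k)-v_{z_{k-1}}(w_{k-1}),\qquad
y_k=x_k-\eta_{k+1}v_{z_k}(w_k),\qquad t_k=\eta_kV(\hat w_k).
\]
Because $e_k$ uses the proposed sample, $\E_{k-1}e_k=0$ at every step, whether or
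not a truncation occurs.

Let $\sigma_0=0$, and let $\sigma_q\ge q$ be the time of the $q$th truncation, or
$\infty$ if there is none. Fix $q$ and $s$ with $\Pb(\sigma_q=s)>0$, and a compact
$K\subset\cZ$ containing $z_0$ and $z^*$. Write
$\Pb'=\Pb(\,\cdot\mid\sigma_q=s)$, with expectation $\E'$. This conditioning does
not change the transition laws after time $s$. Define
\[
A_k=\{\sigma_q=s,\ \sigma_{q+1}>k,\ z_s,\dots,z_k\in K\},\qquad k\ge s .
\]
Constants below may depend on $K$, but not on $q$, $s$ or $k$. When
$z_{k-1}\in K$, Assumptions~\ref{as:markov}(2) and \ref{as:lip}(a) give
\begin{equation}\label{eq:jump}
|z_{k-1/2}-z_{k-1}|\le Ct_k,\qquad |\hat z_k-z_{k-1/2}|\le Ct_k^2 .
\end{equation}

\begin{lemma}\label{lem:run}
Under $\Pb'$, the pairs $(A_k,y_k)$ form a window whose bound does not depend on
$q$ or $s$. Moreover, for $k\ge s$,
\begin{equation}\label{eq:mom}
\E'\bigl[V(w_k)^\alpha+V(\hat w_{k+1})^\alpha+|e_{k+1}|^\alpha;A_k\bigr]\le C .
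\end{equation}
\end{lemma}

\begin{proof}
Let $\beta=\lambda^{1/l}$ and $W_z=\sum_{j=0}^{l-1}\beta^{-j}P_z^jV^\alpha$. For
$z,z'\in K$, Assumption~\ref{as:markov} gives $V^\alpha\le W_z\le CV^\alpha$,
$|W_z-W_{z'}|\le C|z-z'|V^\alpha$, and
\[
P_zW_z=\beta\bigl(W_z-V^\alpha+\lambda^{-1}P_z^lV^\alpha\bigr)
\le\beta W_z+b/\lambda .
\]
On $A_k$ with $k>s$, step $k$ was accepted, so
$W_{z_k}(w_k)\le(1+Cd_k)W_{z_{k-1}}(\hat w_k)$. Therefore
$\omega_k=\E'[W_{z_k}(w_k);A_k]$ satisfies
\[
\omega_s=W_{z_0}(w_0),\qquad \omega_k\le(1+Cd_k)(\beta\omega_{k-1}+b/\lambda).
\]
Since $d_k\to0$, we have $(1+Cd_k)\beta\le(1+\beta)/2<1$ outside a fixed finite set
of indices. So $\omega_k\le C$. This gives \eqref{eq:mom}, because
$P_zV^\alpha\le\kappa V^\alpha$ and $|e_{k+1}|\le C(V(w_k)+V(\hat w_{k+1}))$ on
$A_k$.

On $A_k$ we have $|y_k-x_k|\le C\eta_{k+1}V(w_k)$, so only the bound on $r_k$
remains. On $A_k$ with $k>s$, Lemma~\ref{lem:pois} gives
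$H(z_{k-1},w_k)=H(z_{k-1})+e_k+v_{z_{k-1}}(w_{k-1})-v_{z_{k-1}}(w_k)$. Hence
\eqref{eq:rec} holds with
\[
r_k=(z_k-z_{k-1/2})+\eta_kv_{z_{k-1}}(w_k)-\eta_{k+1}v_{z_k}(w_k).
\]
As $K$ is bounded, \eqref{eq:jump} gives
$|z_k-z_{k-1}|\le C\min(1,t_k+t_k^2)\le Ct_k$. Also
$|\eta_k-\eta_{k+1}|\le C\eta_k^2$. By \eqref{eq:jump} and Lemma~\ref{lem:pois} we
get $|r_k|\le Ct_k^2$, and \eqref{eq:mom} yields $\E'[|r_k|;A_k]\le C\eta_k^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:trunc}}

Choose $R>|x_0|$ and $\delta>0$ so that $K=\{z:|z-z^*|\le R+2\delta\}$ lies in
$\cZ$. By \eqref{eq:jump}, there is $c>0$ such that $z_{k-1}\in K$ and $t_k<cd_k$
imply $|\hat z_k-z_{k-1}|<d_k$. Consider the event
\[
\mathcal E=\bigcup_{k\ge s}A_k\cap\{|y_k|\ge R\ \text{ or }\ t_{k+1}\ge cd_{k+1}\}.
\]
Proposition~\ref{prop}(i), Markov's inequality and \eqref{eq:mom} give
\[
\Pb'(\mathcal E)\le\frac{(|x_0|+C\eta_{s+1})^2}{R^2}
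+C\sum_{k>s}\bigl(\eta_k^2+(\eta_k/d_k)^\alpha\bigr).
\]
The right side tends to $|x_0|^2/R^2<1$ as $s\to\infty$. Since $s\ge q$, it is at
most some $\tau<1$ for all large $q$. For large $q$ we also have $K\subset\cK_q$,
by compactness.

Suppose that $q$ is large, $\mathcal E$ fails and $A_k$ occurs. Then $|x_k-y_k|$ is
at most $C\eta_{s+1}$ if $k=s$, and at most $Ct_k\le Cd_k$ if $k>s$. In both cases
it is at most $\delta$, so $|x_k|\le R+\delta$. Moreover
$|\hat z_{k+1}-z_k|<d_{k+1}\le\delta$. Hence $\hat z_{k+1}\in K\subset\cK_q$, the
step is accepted, and $A_{k+1}$ occurs. By induction, $\sigma_{q+1}=\infty$.

Thus $\Pb'(\sigma_{q+1}<\infty)\le\tau$. Summing over $s$ gives
$\Pb(\sigma_{q+1}<\infty)\le\tau\,\Pb(\sigma_q<\infty)$ for all large $q$.\qed

\subsection{Proof of Theorem~\ref{th:mas}}

Now take $K=\cK_q\cup\{z_0,z^*\}$. Then
$A_\infty=\{\sigma_q=s,\ \sigma_{q+1}=\infty\}$. By Theorem~\ref{th:trunc}, these
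countably many events cover almost all of the sample space. Apply
Proposition~\ref{prop}(ii) on each of them.\qed

\subsection{Proof of Theorem~\ref{th:mclt}}

With the same windows, Proposition~\ref{prop}(iii) gives \eqref{eq:linear}. It
remains to check \eqref{eq:mclt}. Both conditions are limits in probability, so we
may check them on each $A_\infty$ and ignore the first $s$ terms. The second then
follows from \eqref{eq:mom}: on $A_\infty$, its left side has $L^1$ norm
$O(n^{1-\alpha/2})$.

For the first, note that $\E_ke_{k+1}e_{k+1}^\top=G_{z_k}(w_k)$, where
\[
G_z=P_z(u_zu_z^\top)-v_zv_z^\top\in L_{V^2}.
\]
For the stationary chain, Lemma~\ref{lem:pois} writes $\sum_{k\le n}H(z^*,w_k^*)$
as a martingale whose increments have covariance $\pi_{z^*}G_{z^*}$, plus the
$L^2$-bounded term $v_{z^*}(w_0^*)-v_{z^*}(w_n^*)$. So $\Sigma_\pi$ exists and
equals $\pi_{z^*}G_{z^*}$.

By \eqref{eq:pois}, there is $g\in L_{V^2}$ with $g-P_{z^*}g=G_{z^*}-\Sigma_\pi$.
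Since $V^2\le V^\alpha$, Lemma~\ref{lem:pois} and Assumption~\ref{as:markov}(3)
give
\[
|G_z-G_{z^*}|+|P_zg-P_{z^*}g|\le C|z-z^*|V^\alpha,\qquad z\in K .
\]
Hence, on $A_\infty$ and for $k\ge s$,
\[
G_{z_k}(w_k)-\Sigma_\pi=\bigl[g(w_k)-g(w_{k+1})\bigr]
+\one_{A_k}\bigl[g(\hat w_{k+1})-P_{z_k}g(w_k)\bigr]
+O\bigl(|x_k|V(w_k)^\alpha\one_{A_k}\bigr).
\]
The average over $k$ of each term tends to zero in probability on $A_\infty$. The
first term telescopes, and $\E'[|g(w_n)|;A_n]\le C$ by \eqref{eq:mom}. The second
is a martingale difference bounded in $L^{\alpha/2}(\Pb')$, so the law of large
numbers applies. The third is covered by \eqref{eq:ces}, \eqref{eq:mom} and
Theorem~\ref{th:mas}. Therefore
\begin{equation}\label{eq:bracket}
\frac1n\sum_{k\le n}\E_{k-1}e_ke_k^\top\toP\Sigma_\pi .
\end{equation}
The martingale CLT, applied under $\Pb$, and \eqref{eq:linear} now give the limit
law. Optimality is the computation at the end of Appendix~\ref{app:mdclt}, with
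$\Sigma=\Sigma_\pi$.\qed

\end{document}
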